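# Limits of Sequentializing Parallel and Case Structures in QoS-Aware Service Composition

Claude

*Autonomous unpublished manuscript*

**Abstract**—The service composition algorithm SCA of Huang, Duan, Guo, Yan and Yu works on sequential service graphs. Parallel, case, condition and loop structures are converted beforehand. We study how large the converted graph must be to preserve all feasible Quality-of-Service (QoS) tradeoffs within additive error $\epsilon$. We fix the nesting of the structures, take one cost metric and a fixed number $K-1$ of delay metrics, and ignore factors polynomial in the input size. With a parallel structure, the exponent of $1/\epsilon$ in the worst-case size is exactly $K-1$, the same as for listing all tradeoffs. With case structures but no parallel one, it is exactly $(K-1)/2$ for $K=2,3$, and lies between $(K-1)/2$ and $K-2$ for larger $K$. We also classify direct extensions of SCA that keep the cost exact and apply only minimum and addition to costs. Depending on the nesting, their optimal exponent is $K-1$, $2(K-1)$, or infinite. All lower bounds are unconditional.

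**Index Terms**—Service composition, quality-of-service, multi-constrained path, lower bounds, dynamic programming

## 1 Introduction

A composite network-cloud service is often more than a chain of tasks. Consider a laboratory that sends its data through two processing pipelines. If it needs both results, it pays for both and waits for the slower one. If either result will do, it may take the first to arrive. In both situations a provider must be selected for every step, subject to end-to-end QoS requirements.

Huang et al. [1] call these the *parallel* and *case* structures. Their algorithm SCA handles a sequential graph with $m$ links, $H$ components and $K$ metrics in time $O(m(H/\epsilon)^{K-1})$. Their Lemma 1 gives the QoS of parallel, case, condition and loop structures, from which they conclude that service selection on these structures can be converted to selection of a sequential path. They leave a direct treatment of parallel tasks as future work.

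Those formulas evaluate a structure whose services have already been selected. A conversion performed before selection must preserve the tradeoffs that the structure offers. Listing the tradeoffs always works and takes $O(\epsilon^{-(K-1)})$ links. We ask whether anything smaller is possible, and whether SCA can instead be extended without conversion. For fixed $K$ and fixed nesting, with one cost and $K-1$ delay metrics, our contributions are the following.

- We construct one parallel structure with two branches and $O(\log(1/\epsilon))$ links whose every conversion has at least $\epsilon^{-(K-1)+\delta}$ links, for any fixed $\delta>0$.
- We prove a lower bound with exponent $(K-1)/2$ for one case structure. For $K=2$ and $K=3$, the values evaluated in [1], we match it for every nesting without parallel structures.
- We determine, for every nesting, the optimal exponent of cost-exact $(\min,+)$ dynamic programming. Two parallel structures in a row leave the exponent of SCA unchanged, whereas three double it.

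Section 2 gives the model. Sections 3 and 4 prove the lower and upper bounds for conversion. Section 5 treats direct extensions of SCA. Section 6 discusses related work, and Section 7 concludes.

## 2 Modeling the Conversion of Flow Structures

### 2.1 System Model

A *service graph* is a directed acyclic graph with distinct entrance and exit nodes. Multiple links between two nodes are allowed. Each link has a weight in $\mathbb R_{\ge0}^K$, where $K\ge2$, and weights add along paths. Metric $w_1$ is the cost, and $w_2,\dots,w_K$ are delay metrics. "The delay" means $w_2$. We regard node latencies as included in link delays and omit capacities. Our hard instances need neither.

A *workflow* is a rooted tree whose leaves are service graphs with $m$ links in total. A *binding* selects an entrance–exit path in each leaf. Its QoS vector is computed upward by the rules of [1, Eqs. (1)–(4)], applied to branches that may themselves be workflows:

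- A **sequence** adds the vectors of its branches.
- A **parallel** node adds the costs and takes the maximum of each delay metric.
- A **case** node takes the vector of the branch with least delay, breaking ties by lowest index.
- A **condition** takes a weighted sum with given positive probabilities.
- A **loop** multiplies the vector of its single branch by a given positive count.

Inner nodes other than loops have at least two branches. The *shape* of a workflow is its tree with the node types. Constants in asymptotic notation may depend on the shape, on $K$ and on $\delta$.

Every rule commutes with multiplication by a positive number. We may therefore multiply each link weight by the probabilities and loop counts above it, delete the loop nodes, and turn conditions into sequences. No QoS vector changes. From now on we assume this has been done.

We also use *padding* to place a small workflow inside a larger shape. Designate the leaves that carry the small workflow, and make every other leaf a single link. If a case node has a designated leaf below it, give a very large delay to all links in its branches without designated leaves, so that these branches always lose. Give the remaining new links weight zero.

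### 2.2 Problem Formulation

Scale each metric so that the largest bound a user may request is 1. Vector inequalities are coordinatewise. We assume that some binding has a vector at most $\mathbf 1$.

**Definition 1.** *A service graph $G$ is an $\epsilon$-conversion of a workflow if*

1. *for every binding with vector $u\le\mathbf 1$, some entrance–exit path $P$ of $G$ has $w(P)\le u+\epsilon\mathbf 1$;*
2. *for every entrance–exit path $P$ with $w(P)\le\mathbf 1$, some binding has a vector $u\le w(P)+\epsilon\mathbf 1$.*

The graph may have any topology and arbitrary nonnegative real weights, and it may take any time to construct. Like the conversion step in [1], it is independent of the particular request. For a single request, one link carrying the optimal answer would suffice.

**Problem 1.** *For a fixed shape and $K$, find the conversion exponent: the infimum of all $\sigma\ge0$ such that every workflow of that shape has an $\epsilon$-conversion with $\mathrm{poly}(m)\,\epsilon^{-\sigma}$ links, for all $0<\epsilon<1$.*

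We write $d=K-1$, $\operatorname{sum}(x)$ for the coordinate sum of a vector, and $X+Y=\{x+y:x\in X,\ y\in Y\}$.

## 3 Lower Bounds for Parallel and Case Structures

### 3.1 Construction

A set $S$ in an abelian group is *$\tau$-thin* if $X+Y\subseteq S$ implies $\min(|X|,|Y|)\le\tau$. Thin sets are hard to generate by a service graph, because the prefixes and suffixes meeting at a node form a sumset. We construct two short chains whose sets of path weights have a large thin intersection.

Call a map $\varphi$ on $S$ *additive* if $s_1+s_2=s_3+s_4$ implies $\varphi(s_1)+\varphi(s_2)=\varphi(s_3)+\varphi(s_4)$. If $X+Y\subseteq S$, $x,x_0\in X$ and $y,y_0\in Y$, then

$$\varphi(x+y)=\varphi(x+y_0)+\varphi(x_0+y)-\varphi(x_0+y_0).\tag{1}$$

Consequently, a set with an injective additive map into a $\tau$-thin set is itself $\tau$-thin.

**Lemma 1.** *Let $h\ge9$ be an integer, $q=2^h$ and $t=5h^3$. There is $R\subseteq\mathbb Z_q$ with $|R|\ge q/48$ such that $R+\{-1,0,1\}$ is $t$-thin.*

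**Proof.** Include each residue in $R$ independently with probability $1/24$. Chebyshev's inequality gives $\Pr[|R|<q/48]\le96/q<1/4$.

Call a pair of $h$-element sets $X',Y'$ *spread* if its $h^2$ sums have pairwise cyclic distance at least 3. Any $X,Y$ of size greater than $t$ contain a spread pair. First choose $X'$ greedily with pairwise distances at least 3. Then choose $Y'$ greedily, each chosen $y$ excluding the at most $5h^2$ residues in $y+(X'-X')+\{-2,\dots,2\}$.

The sums of a spread pair all lie in $R+\{-1,0,1\}$ with probability at most $8^{-h^2}$, since these events depend on disjoint triples of residues. There are at most $q^{2h}=4^{h^2}$ pairs. The total failure probability is thus below $1/4+2^{-h^2}<1$. □

**Lemma 2.** *For every $d\ge1$ and $\gamma>0$ there is an integer $q$ with the following property. For any $k\ge1$, put $H=dk$, $N=q^k$ and $L=9HN$. There are sets $A_1,\dots,A_H,B_1,\dots,B_H\subseteq\mathbb Z_{\ge0}^d$, each of size at most $q$, such that*

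1. *$A=\sum_iA_i$ and $B=\sum_iB_i$ lie in $[0,L)^d$, and each of their elements has a unique representation as such a sum;*
2. *$S=A\cap B$ has at least $N^{d-\gamma}$ elements and is $N^\gamma$-thin.*

**Proof.** Take $q,t,R$ from Lemma 1, with $q$ so large that $q^{\gamma/d}\ge\max\{9t,\ 5d\cdot48^2\}$. An integer point of $[0,N)^d$ has $H$ digits in base $q$. Let $A$ consist of the points with all digits in $R$. Then $A=\sum_iA_i$, where $A_i$ supplies digit $i$.

*A change of coordinates.* Take a prime $p$ with $2N<p<4N$. For a set $I$ of digit positions, let $D_I$ contain the differences of points of $[0,N)^d$ that agree on $I$. Then $|D_I|\le(2q)^{H-|I|}$.

Choose $U\in GL_d(\mathbb F_p)$ uniformly. Count the triples $(I,J,v)$ with $|I|+|J|=H$, $0\ne v\in D_I$ and $Uv\in D_J$ modulo $p$. Each such $v$ is nonzero modulo $p$, so $Uv$ is a uniform nonzero vector. The expected count is at most

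$$4^H(2q)^H/(p^d-1)\le8^H.$$

Fix $U$ for which the count is at most $8^H$.

Let $B_i$ consist of the representatives in $[0,p)^d$ of $U^{-1}A_i$, and let $B^0=\sum_iB_i$. Distinct elements of $A$ are distinct modulo $p$, so representations in $B^0$ are unique and $|B^0|=|A|$.

*Size.* There are at most $(5HN)^d$ differences between $A$ and $B^0$. Hence for some such difference $z$, the set $S=A\cap(B^0+z)$ satisfies

$$|S|\ge\frac{(q/48)^{2H}}{(5HN)^d}\ge\frac{N^d}{(5d\cdot48^2)^H}\ge N^{d-\gamma}.$$

Here we used $q^H=N^d$ and $5dk\le(5d)^k$.

*Thinness.* Define two maps from $S$ to $A$. Let $\varphi_1(s)=s$, and let $\varphi_2(s)$ be the element of $A$ congruent to $U(s-z)$. Both are additive, the second because $p>2N$.

Suppose $X+Y\subseteq S$, and fix $x_0\in X$ and $y_0\in Y$. Let $f$ be one digit of $\varphi_1$ or of $\varphi_2$. The carry in a sum of two integers is 0 or 1, so (1) gives

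$$f(x+y_0)+f(x_0+y)-f(x_0+y_0)\in R+\{-1,0,1\}\pmod q$$

for all $x\in X$ and $y\in Y$. By Lemma 1, $f$ takes at most $t$ values on $X+y_0$ or at most $t$ values on $x_0+Y$.

There are $2H$ choices of $f$. By symmetry, assume that $H$ of them take at most $t$ values on $X+y_0$. Let these be the digits $I$ of $\varphi_1$ and $J$ of $\varphi_2$. Their values divide $X$ into at most $t^H$ classes. If $x,x'$ share a class, then $x-x'\in D_I$ and $U(x-x')\in D_J$ modulo $p$. Each class thus has at most $8^H+1$ members, and $|X|\le(9t)^H\le N^\gamma$.

Finally, add $4HN\mathbf 1$ to $A_1$ and $z+4HN\mathbf 1$ to $B_1$. This translates $S$. Since the entries of $z$ lie in $(-4HN,N)$, all summands are nonnegative and both sumsets lie in $[0,L)^d$. □

An *$A$-chain* has $H$ stages in a row, with one link in stage $i$ for each element of $A_i$. Its paths correspond bijectively to the vectors $a\in A$. A *$B$-chain* similarly selects $b\in B$. Any linear function of $a$ or $b$ can be realized as a path weight, up to a constant added to make the link weights nonnegative. Below, "const" denotes an integer independent of the binding.

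**The fork.** Put an $A$-chain and a $B$-chain in parallel, with path weights

$$(\text{const}-\operatorname{sum}(a),\ 2a)\qquad\text{and}\qquad(\text{const}-\operatorname{sum}(b),\ 2b).$$

The QoS vector has coordinate sum $\text{const}+\|a-b\|_1$, and its entries are $O(HL)$.

**The race.** This is a case structure with two branches. The first is an $A$-chain followed by a $B$-chain. The second is one link whose integer cost exceeds the coordinate sum of every path of the first. Its metrics beyond $w_2$ are zero. Let $C$ be an integer large enough to make the link delays nonnegative.

For $K=2$, give the first branch

$$w_2=C+2\big(L(a-b)+a\big),\qquad w_1=\text{const}+(b-a)-w_2.$$

Give the second branch delay $C+2L-1$. The first branch wins exactly when $a\le b$, and its coordinate sum is $\text{const}+b-a$.

For $K\ge3$, put $\Delta=b-a$. Divide the list $\Delta_1,\dots,\Delta_d,a_1,\dots,a_d$ into $d$ consecutive pairs, and pack the $i$th pair $(x,y)$ into $\ell_i=4Lx+y$. Give the first branch

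$$w_1=\text{const}+\ell_1-\sum_{i=2}^d\ell_i,\qquad w_2=\zeta\Big(C-2\sum_{j=1}^d(4L)^{d-j}\Delta_j\Big),$$

and $w_{i+1}=\text{const}+\ell_i$ for $2\le i\le d$. Give the second branch delay $\zeta(C+1)$, where $\zeta>0$ is small enough that all delays are at most 1. The first branch wins exactly when $\Delta$ is lexicographically nonnegative. Its metrics other than $w_2$ sum to $\text{const}+\ell_1$.

In both versions of the race, the constants can be chosen so that all entries are $O(HL^2)$.

### 3.2 Analysis

Let $Q$ be the set of QoS vectors of one of these workflows. For the race with $K\ge3$, delete coordinate $w_2$. Then $Q$ consists of integer vectors. Let $Q_0$ contain those of least coordinate sum, and let $T$ contain those arising from bindings with $a=b$.

**Lemma 3.** *We have $T\subseteq Q_0$ and $|T|=|S|$, and $T$ is $N^\gamma$-thin. Moreover,*

$$u,v\in Q_0\ \text{ and }\ u+v\in T+T\quad\Longrightarrow\quad u,v\in T.\tag{2}$$

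**Proof.** For the fork, and for the race with $K=2$, the coordinate sums computed above give $T=Q_0$. The delay metrics recover $a\in S$ by an affine map that is injective on $T$. All claims follow.

Consider the race with $K\ge3$. When the first branch wins, $\ell_1=4L\Delta_1+\Delta_2\ge0$, with equality if $a=b$. Hence $T\subseteq Q_0$, and all vectors of $Q_0$ come from the first branch.

Each $\ell_i$ is an affine function of such a vector. An equation $u_1+u_2=u_3+u_4$ therefore yields, for each packed pair, an equation $4Lx+y=0$, where $x$ and $y$ are the corresponding signed sums of four list entries. Since $|y|<4L$, both vanish. Thus $(\Delta,a)$ is a well-defined additive function on $Q_0$.

In particular, $a$ is an additive bijection from $T$ to $S$. In (2), we obtain $\Delta(u)+\Delta(v)=0$. Both terms are lexicographically nonnegative, so both are zero. □

The next lemma adapts the thin-set counting of Gashkov and Sergeev [2] to inexact weights. Its tolerance does not depend on the number of links in a path. If two paths meet at a node, a *splice* follows the first up to that node and the second afterwards. A path counts as a splice of itself.

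**Lemma 4.** *Let $Q$ be a finite set of integer vectors of dimension at most $K$, and let $Q_0$ be its set of vectors of least coordinate sum. Let $T\subseteq Q_0$ be $\tau$-thin, with $\tau\ge1$, and satisfy (2). Put $\eta=1/(20K)$. Suppose a service graph has entrance–exit paths $P_s$, $s\in T$, with $w(P_s)\le s+\eta\mathbf 1$. Suppose every splice $P$ of these paths satisfies $w(P)\ge u-\eta\mathbf 1$ for some $u\in Q$. Then the graph has at least $|T|/\tau^2$ links.*

**Proof.** Let $\mu$ be the coordinate sum on $Q_0$. Every splice has sum at least $\mu-K\eta$. A splice of $P_s,P_{s'}$ and the opposite splice have total weight $w(P_s)+w(P_{s'})$. Each therefore has sum at most $\mu+3K\eta$.

The vector $u$ belonging to a splice $P$ has sum at most $\mu+4K\eta<\mu+1$, so $u\in Q_0$. The nonnegative vector $w(P)-u+\eta\mathbf 1$ has sum at most $4K\eta$. Hence $\|w(P)-u\|_\infty\le1/5$. Write $[P]=u$ for this nearest integer vector. Considering $s-w(P_s)+\eta\mathbf 1$ in the same way gives $[P_s]=s$.

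If two splices have the same total weight as two others, the same holds after rounding, since the discrepancy is integral and at most $4/5$ in each coordinate. Applying (2) to opposite splices now gives $[P]\in T$ for every splice.

Let $\nu$ be a node on some $P_s$. Let $\alpha$ and $\beta$ range over the prefixes and suffixes at $\nu$ of the chosen paths, and fix one of each, $\alpha_0$ and $\beta_0$. Put

$$x_\nu(\alpha)=[\alpha\beta_0],\qquad y_\nu(\beta)=[\alpha_0\beta]-[\alpha_0\beta_0].$$

Then $[\alpha\beta]=x_\nu(\alpha)+y_\nu(\beta)\in T$. By thinness, $x_\nu$ or $y_\nu$ takes at most $\tau$ values.

At the entrance $x_\nu$ takes one value, and at the exit $y_\nu$ takes one value. So each $P_s$ has a link $e=(\nu,\nu')$ such that both $x_\nu$ and $y_{\nu'}$ take at most $\tau$ values. Write $P_s=\alpha e\beta$, and assign to $s$ the triple $(e,x_\nu(\alpha),y_{\nu'}(\beta))$. If $P_{s'}=\alpha'e\beta'$ receives the same triple, then

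$$s=[\alpha e\beta]=[\alpha'e\beta]=[\alpha'e\beta']=s'.$$

Each link thus accounts for at most $\tau^2$ elements of $T$. □

**Theorem 1.** *Fix $K\ge2$, a shape and $\delta>0$. For every sufficiently small $\epsilon$, there is a workflow of that shape with $O(\log(1/\epsilon))$ links whose every $\epsilon$-conversion has at least*

1. *$\epsilon^{-(K-1)+\delta}$ links, if the shape has a parallel node;*
2. *$\epsilon^{-(K-1)/2+\delta}$ links, if the shape has a case node.*

**Proof.** Pad the fork or the race to the given shape. Put $j=1$ for the fork and $j=2$ for the race. All QoS entries are at most $\Lambda=C_0HL^j$, for a constant $C_0$. Choose the largest $k$ with $80K\Lambda\epsilon\le1$, and divide all weights by $4\Lambda$. Then $m=O(k)=O(\log(1/\epsilon))$ and $N=\epsilon^{-1/j+o(1)}$.

In an $\epsilon$-conversion, choose $P_s$ by Definition 1(1), using a binding that yields $s\in T$. Its weight is at most $(1/4+\epsilon)\mathbf 1$. Thus all splices have weight at most $\mathbf 1$, and Definition 1(2) applies to them. In unscaled units the error is $4\Lambda\epsilon\le\eta$.

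Lemmas 3 and 4, applied to the coordinates retained in $Q$, give at least $N^{d-3\gamma}$ links. Take $\gamma<\delta/3$. □

Theorem 1 shows that one parallel or case structure can force an exponential increase in size. In particular, an exact conversion of these workflows needs $2^{\Omega(m)}$ links. The bound also limits the speed of any algorithm that builds the converted graph.

## 4 A Smaller Conversion for Case Structures

### 4.1 Construction

Assume that the shape has no parallel node. A *deadline system* consists of some leaves and a laminar family of sets $J$ of these leaves, each with a deadline $\theta_J$. Laminar means that any two sets are nested or disjoint. A choice of one path per leaf is *admissible* if its total delay $x(J)$ on each $J$ is at most $\theta_J$. Its weight is the sum of its path weights.

The QoS vectors of the workflow are exactly the admissible weights of a bounded number of deadline systems. Indeed, a binding of a case branch can win exactly when it wins against the slowest bindings of the other branches. Let the deadline of the branch be the largest delay of such a binding, and discard branches that cannot win. Fixing a winner at every case node and deleting the losing branches gives one system.

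A graph can enforce a deadline by recording accumulated delay in its nodes. Nested deadlines appear to require several counters, whose ranges would multiply. The following lemma shows that one counter suffices.

**Lemma 5.** *Consider a deadline system with a fixed number $g$ of distinct sets, including the set of all its leaves. Suppose admissibility is measured with nonnegative integer link lengths, and the deadlines are integers at most $Z$, where $Z\ge2$. Then some service graph with $O(mZ\log^gZ)$ links has exactly the admissible weights as its path weights.*

**Proof.** Take an admissible choice. Order the sets as $J_1,\dots,J_g$ by nondecreasing slack $\rho_j=\theta_{J_j}-x(J_j)$.

*Ordering the leaves.* Start with one block, numbered 0, containing all leaves. At step $j$, let $J_i$ be the smallest earlier set containing $J_j$, with $i=0$ if there is none. Split block $i$ into its intersection with $J_j$, numbered $j$, followed by the remainder, which keeps number $i$. Put cut $j$ between them. Empty blocks are allowed. The final blocks give an order of the leaves that depends only on the order of the sets.

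By induction, after step $j$, each block $i\ge1$ ends at cut $i$ and contains the leaves whose smallest containing set among $J_1,\dots,J_j$ is $J_i$. Thus $J_j$ is a union of blocks that includes block $j$ and excludes the block immediately after it. Let $y_i$ be the total length before cut $i$. Summing over these blocks gives an identity valid for every choice of paths:

$$x(J_j)=y_j+\sum_{i<j}c_{ji}y_i,\qquad c_{ji}\in\{-1,0,1\}.\tag{3}$$

*Enclosing the choice in a box.* Let $\kappa_j$ be the largest power of two not exceeding $\max\{1,\rho_j/g\}$. These numbers are nondecreasing. Divide the integers into consecutive intervals of $\kappa_j$ integers, starting at multiples of $\kappa_j$. Let $I_j$ be the interval containing $y_j$.

Any other choice with cut lengths in $I_1\times\dots\times I_g$ is admissible. By (3), its length on $J_j$ differs from $x(J_j)$ by at most $g(\kappa_j-1)\le\rho_j$.

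*Counting boxes.* There are $g!$ orders and $O(\log^gZ)$ sequences $(\kappa_j)$. Given these and $I_1,\dots,I_{j-1}$, equation (3) and the bound $0\le\rho_j<2g\kappa_j$ confine $y_j$ to an interval of length at most $3g\kappa_j$. This leaves at most $3g+1$ possibilities for $I_j$. Hence $O(\log^gZ)$ boxes arise from all admissible choices.

For each box, concatenate the leaves in its order and attach a length counter in $\{0,\dots,Z\}$ to the nodes. At cut $j$, retain only counter values in $I_j$. This takes $O(mZ)$ links, which keep their original weights. Join the resulting graphs at a common entrance and exit. □

Rounding real delays to integers is unsafe near a deadline, since a path that narrowly loses a race may be much cheaper than every winner. We therefore list choices near a deadline and use Lemma 5 for the rest.

Fix a deadline system with $r$ leaves and a parameter $\lambda\in[\epsilon,1]$. Impose deadline 1 on the set of all its leaves, and lower any larger deadline to 1. A *target* is an admissible choice of weight at most $\mathbf 1$. A set is *tight* for a target if its slack is less than $\lambda$.

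The *type* of a target records its maximal tight sets $M_1,\dots,M_f$ and the numbers $\xi_i$ obtained by rounding $x(M_i)$ up to multiples of $\lambda/(2r)$. The sets $M_i$ are disjoint. For each type that occurs, construct a graph as follows.

1. For each $M_i$, consider the choices on $M_i$ that meet all deadlines inside $M_i$, have weight at most $\mathbf 1$, and have delay rounding up to $\xi_i$. Divide the space of delay metrics into cubes of side $\epsilon/r$. Keep a cheapest choice in each nonempty cube. Form one stage with a link for each kept choice.
2. For each set $J$ not contained in any $M_i$, give $J\setminus\bigcup_iM_i$ the deadline $\theta_J-\sum_{M_i\subseteq J}\xi_i$. Discard empty sets, and keep the least deadline for repeated sets.
3. Measure the remaining delays in units of $\lambda/(2m)$. Round link lengths up and deadlines down, and apply Lemma 5 if any leaves remain.
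4. Concatenate the stages from step 1 and the graph from step 3.

Finally, join the graphs of all types and all systems at a common entrance and exit.

### 4.2 Analysis

**Theorem 2.** *Fix $K\ge2$ and a shape. Every workflow of that shape has an $\epsilon$-conversion with $O(\epsilon^{-(K-1)})$ links. If the shape has no parallel node, there is one with*

$$O\big(m^2\,\mathrm{polylog}(2m/\epsilon)\ \epsilon^{-\max\{1/2,\,K-2\}}\big)$$

*links.*

**Proof.** For the first claim, use the grid construction of [3]. Among bindings with vectors at most $\mathbf 1$, keep a cheapest one in each cube of side $\epsilon$ in the delay metrics, and represent it by one link.

For the second, use the construction above. Every path represents an admissible choice with exactly the same weight. Step 1 enforces the deadlines inside the $M_i$. Steps 2 and 3 enforce the others, since they only overestimate delays. A set discarded as empty has a nonnegative reduced deadline, by the next paragraph. This proves Definition 1(2).

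Now take a target. A set $J$ treated in step 2 is not tight, and each $M_i$ is contained in $J$ or disjoint from it. Replacing $x(M_i)$ by $\xi_i$ consumes at most $\lambda/2$ of the slack of $J$. Rounding the link delays consumes at most another $\lambda/2$. The graph of step 3 therefore contains the target's remaining part. On each $M_i$, step 1 supplies a replacement that is no more expensive and increases each delay metric by at most $\epsilon/r$. This proves Definition 1(1).

Each $\xi_i$ has at most $2r+1$ possible values, so the number of types is bounded. Step 1 uses $O(\lambda\epsilon^{-(K-1)})$ links. Step 3 uses $O(m^2\lambda^{-1}\mathrm{polylog}(2m/\lambda))$ links. Take $\lambda=\sqrt\epsilon$ for $K=2$ and $\lambda=\epsilon$ for $K\ge3$. □

Theorems 1 and 2, with the scaling in Section 2.1, give Table 1. Theorem 2 bounds the size of a conversion and makes no claim about construction time.

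TABLE 1. Conversion exponent of a fixed shape

| Structures present | $K=2$ | $K=3$ | $K\ge4$ |
|---|---|---|---|
| Neither case nor parallel | $0$ | $0$ | $0$ |
| Case, but no parallel | $1/2$ | $1$ | between $(K-1)/2$ and $K-2$ |
| Parallel | $1$ | $2$ | $K-1$ |

## 5 Performance Limits of Direct Extensions of SCA

### 5.1 Setting and Performance Metric

One can avoid conversion and run dynamic programming on the workflow for a single request. The table of SCA is indexed by rounded values of $w_2,\dots,w_K$. Its entries are obtained from the unrounded costs by minimum and addition. We consider all programs that treat costs in this way.

Scale the requested delay bounds to 1. For a vector $c$ of link costs, let $\mathrm{OPT}_\epsilon(c)$ be the least cost of a binding with all delay metrics at most $1+\epsilon$.

**Definition 2.** *A $(\min,+)$ program starts from the link costs and the constant 0. Each step takes the minimum or sum of two earlier values. The sequence of steps may depend arbitrarily on the workflow's topology, its delay metrics and $\epsilon$, but not on its costs. The program is $\epsilon$-accurate if its output lies between $\mathrm{OPT}_\epsilon(c)$ and $\mathrm{OPT}_0(c)$ for every $c\ge0$.*

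**Definition 3.** *In a shape without case nodes, merge every inner node into its parent when their types agree. The shape is wide if some sequence node then has at least three parallel children, or has two parallel children and lies below another sequence node. Otherwise it is narrow.*

### 5.2 Results

A binding pays for its selected links outside losing branches. Let $\mathcal F$ be the set of 0–1 incidence vectors of these link sets, over bindings that meet the delay bounds. The next lemma is essentially known from [2], [4], [5]. We include a proof of the form we need.

**Lemma 6.** *Suppose a $(\min,+)$ program computes $\min_{v\in\mathcal F}c\cdot v$ for all $c\ge0$. For some strictly positive $c^*$, suppose the set $T$ of minimizers in $\mathcal F$ is $\tau$-thin, where $|T|>\tau\ge2$. Then the program has at least $|T|/\tau^3$ steps.*

**Proof.** Associate a set of nonnegative integer vectors with each value. An input gives a unit vector or zero, a minimum gives a union, and a sum gives a sumset. The value is the minimum of $c\cdot u$ over its set. Let $\mathcal P$ be the output set.

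Every $u\in\mathcal P$ dominates a member of $\mathcal F$, as seen by setting $c=0$ on its support and $c=1$ elsewhere. Every minimal $v\in\mathcal F$ belongs to $\mathcal P$. To see this, set $c=1$ on its support and $c=m+1$ elsewhere. Some $u\in\mathcal P$ then has support within that of $v$ and $\operatorname{sum}(u)\le\operatorname{sum}(v)$. By minimality $u$ dominates $v$, so $u=v$. It follows that $T$ is also the set of $c^*$-minimizers in $\mathcal P$.

For each value $i$, let $X_i$ be the $c^*$-minimizers in its set. At a sum, $X_i$ is the sumset of the operands' minimizer sets. At a minimum, it is one of those sets or their union.

Given $s\in T$, walk backwards from the output while maintaining a vector $y$ with $s\in y+X_i\subseteq T$ and $|X_i|>\tau$. At a sum, move to an operand with more than $\tau$ minimizers, if there is one, and add the other operand's contribution to $y$. At a minimum, take an operand whose minimizers contain $s-y$, and move there if it has more than $\tau$ of them.

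At the step where the walk stops, thinness leaves at most $\tau$ possibilities for $y$. There are at most $\max\{\tau^2,2\tau\}=\tau^2$ possibilities for $s-y$. □

**Theorem 3.** *Fix $K\ge2$, a shape and $\delta>0$.*

1. *If the shape is narrow, there are $\epsilon$-accurate $(\min,+)$ programs with $O(m(m/\epsilon)^{K-1})$ steps. For every sufficiently small $\epsilon$, some workflow with $O(\log(1/\epsilon))$ links requires $\epsilon^{-(K-1)+\delta}$ steps.*
2. *If the shape is wide, both statements hold with $2(K-1)$ in place of $K-1$.*
3. *If the shape has a case node, there are workflows with arbitrarily large $m$ for which every $\epsilon$-accurate $(\min,+)$ program has $2^{\Omega(m)}$ steps, whatever the value of $\epsilon$.*

**Proof.** *Upper bounds.* Round all delay metrics down to multiples of $\epsilon/m$. Each delay metric of a binding decreases by at most $\epsilon$. For each subworkflow, tabulate the least cost under each of the $Z=O((m/\epsilon)^d)$ rounded budget vectors. Infeasible entries are known from the delays and can be omitted.

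Extending a table through a leaf, link by link as in SCA, takes $O(mZ)$ steps. A parallel node adds tables entrywise. A sequence combines two tables in $O(Z^2)$ steps, or in $O(Z)$ steps if only one entry is wanted. This gives the bound for wide shapes.

In a narrow shape, a sequence below another sequence has at most one parallel child. Start with that child's table, if present, and extend it through the leaves. A topmost sequence has at most two parallel children, and only its entry for the full budget is needed. Hence $O(mZ)$ steps suffice.

*Lower bounds.* Use Lemma 2 with small $\gamma$, put $\tau=N^\gamma$, and pad each construction to the shape. Padding links receive cost 1. In parts 1 and 2, the unscaled delays are integers, and all delay bounds equal a sufficiently large integer $C=\Theta(HL)$. Choose the largest $k$ with $C\epsilon<1$. Then $N=\epsilon^{-1+o(1)}$ and $\mathrm{OPT}_\epsilon=\mathrm{OPT}_0$, so Lemma 6 applies. Constants in the costs are chosen to make every link cost positive.

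For part 1, follow an $A$-chain by a $B$-chain, with total delay vector $C\mathbf 1+a-b$. Feasibility means $a\le b$. The cost $\text{const}+\operatorname{sum}(b-a)$ is minimized exactly when $a=b$. By uniqueness of representations, the minimizing incidence vectors map linearly and bijectively onto $S$. Lemma 6 gives $N^{d-4\gamma}$ steps.

For part 2, averaging over the values of $x+y-x'$ for $x,y,x'\in S$ gives an integer vector $z\in(-L,2L)^d$ for which

$$S'=\{(x,y)\in S\times S:\ x+y-z\in S\}$$

has at least $|S|^3/(3L)^d$ elements. This set is $\tau^2$-thin. Indeed, if $X+Y\subseteq S'$, each of the three linear maps $x$, $y$ and $x+y$ takes at most $\tau$ values on $X$ or on $Y$. Two of them do so on the same set, and any two determine $(x,y)$.

Use six chains selecting $a^i\in A$ and $b^i\in B$ for $i=1,2,3$. Put two parallel pairs in sequence. Give the first pair delay vectors $L\mathbf 1+a^1$ and $L\mathbf 1+b^1$, and the second pair $a^2$ and $b^2$. Write

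$$v=\max(a^1,b^1)+\max(a^2,b^2),\qquad u=a^1+b^1+a^2+b^2.$$

Then $u\le2v$, with equality exactly when $a^1=b^1$ and $a^2=b^2$. A wide shape permits one of two completions.

- Append a third parallel pair with delay vectors $(C-L)\mathbf 1-z-a^3$ and $(C-L)\mathbf 1-z-b^3$. Feasibility means $v\le z+\min(a^3,b^3)$. Use cost $\text{const}+\operatorname{sum}(a^3+b^3-u)$.
- Put the sequence in parallel with a chain of delay vector $L\mathbf 1+z+a^3$, then append a chain of delay vector $(C-L)\mathbf 1-z-b^3$. Feasibility means $v\le z+b^3$ and $a^3\le b^3$. Use cost $\text{const}+\operatorname{sum}(3b^3-a^3-u)$.

In both completions the cost is minimized exactly when $a^i=b^i$ for all $i$ and $a^1+a^2=z+a^3$. The minimizers therefore map linearly and bijectively onto $S'$. Lemma 6 gives

$$|S'|/\tau^6\ge N^{2d-9\gamma}/(27H)^d$$

steps. Taking $\gamma$ small proves parts 1 and 2.

For part 3, use the race for $K=2$, set any further metrics to zero, and scale the delays so that every binding is feasible. Then $\mathrm{OPT}_\epsilon=\mathrm{OPT}_0$ for every $\epsilon$. Give the first branch cost $\text{const}+b-a$, and make the second more expensive than every path of the first. The minimizers again correspond to $S$. With $\gamma=1/8$, Lemma 6 gives $N^{1/2}=2^{\Omega(m)}$ steps. □

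Theorem 3 shows that the dependence of SCA on $\epsilon$ is optimal among these programs, and that exactly the narrow shapes admit an extension with the same exponent.

It also shows that conversion can be wasteful. For the fork, SCA would scan at least $\epsilon^{-(K-1)+\delta}$ converted links for each of at least $\epsilon^{-(K-1)}$ table indices. The direct program needs only $\epsilon^{-(K-1)}\mathrm{polylog}(1/\epsilon)$ steps.

## 6 Related Work

Restricting attention to sequential compositions is common in service selection; see, for example, [1] and [6]. For more general workflows, Abu-Khzam et al. [7] give NP-hardness results and pseudo-polynomial algorithms, and Trummer and Faltings [8] approximate the Pareto frontier in polynomial time. The upper bounds in Theorem 3 use the standard recursion over the workflow tree. The listing bound in Theorem 2 follows Papadimitriou and Yannakakis [3]. These works do not bound the size of a graph representing a frontier, which can be exponentially smaller than a list. We know of no earlier lower bound for such approximate conversions.

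Algorithms for sequential graphs have improved substantially since [1]. Following Ashvinkumar, Bernstein and Karczmarz [9], Ashvinkumar [10] obtains near-linear time for fixed $K$ and $\epsilon$ and polynomial weight ratios, when all metrics are approximated. Theorem 1 is unaffected by such progress because it bounds the size of the input to those algorithms.

Abboud et al. [11] prove lower bounds for bicriteria paths under the Strong Exponential Time Hypothesis, and Bringmann, Dürr and Węgrzycki [12] do so for vector subset sum. Their bounds cover general algorithms but are conditional. Theorem 3(1) is an unconditional counterpart in a restricted model. Complementary costs and the packing of coordinates into digits are standard devices in such reductions.

The closest technical work is that of Gashkov and Sergeev [2], who construct large thin sets and show that they require large monotone circuits. Passing to minimizers goes back to Jerrum and Snir [4]. Jukna [5] presents both tools for dynamic programming, and separates monotone read-once from read-twice circuits in [13]. Korhonen [14] and Kluk and Nederlof [15] prove width-based bounds in the same program model for other problems. Lemma 1 is a routine probabilistic argument. What our bounds additionally need is Lemma 2, which obtains a thin set of nearly maximum size as the intersection of two sumsets with logarithmically many small summands.

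For a single threshold constraint on $n$ variables, Hosaka et al. [16] and de Colnet [17] prove $2^{\Omega(\sqrt n)}$ lower bounds for ordered decision diagrams and decomposable circuits, respectively. The exchange argument that opens Lemma 4 has an exact counterpart in [17]. Those representations retain the original variables, whereas our conversions need only approximate the QoS vectors. The boxes in Lemma 5 follow the familiar Whitney principle of choosing cell sizes in proportion to distance from the boundary.

## 7 Conclusions

For fixed shapes with one cost and $K-1$ delay metrics, the four flow structures of [1] behave very differently before services are selected. Conditions and loops convert at no cost. One parallel structure can require essentially as many links as a full list of tradeoffs. Case structures without parallel ones have half that exponent for $K=2,3$. Direct cost-exact $(\min,+)$ programs retain the exponent of SCA on narrow shapes, double it on wide shapes, and need exponential size in the worst case when a case structure is present.

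We have not determined the conversion exponent of case structures for $K\ge4$. Parallel structures with several cost metrics, and shapes that grow with the input, also remain to be classified.
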